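# Boundary States Count Faces, Not Facets: Limits of Deep Networks as Logical Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Snyder and Vishwanath translate a ReLU classifier into an AND/OR circuit indexed by its *boundary states*, the activation patterns that occur on the decision boundary. In their planar experiments there are about as many such states as the boundary needs linear pieces. We show that this economy ends in dimension four, whatever the architecture or the training method. A single AND of $K$ linear classifiers on $\mathbb R^n$ can force $\Omega(K^{\lfloor n/2\rfloor})$ boundary states in every network whose zero set has empty interior. For polytopes this order is optimal. For every simple polytope in fixed dimension, the least number of boundary states equals the number of faces of *all* dimensions, up to logarithmic factors. Our argument also gives a partition of $\mathbb R^n$ into $K$ convex cells whose binary space partitions all have $\Omega(K^{\lceil n/2\rceil})$ leaves. Finally, the boundary states can be too few to index the circuit correctly. We give networks with two hidden layers and two boundary states for which the index set must be enlarged to almost one entry per activation region. This refutes the pruning theorem of Snyder and Vishwanath as stated.

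## 1 Introduction

A trained network may have millions of parameters and still draw a simple decision boundary. One would like a description of the network that is short whenever its boundary is simple.

Snyder and Vishwanath (2020) propose such a description. They write the label of a ReLU network as a hierarchy of ANDs and ORs of linear classifiers, called atoms, with one atom for each pair of activation patterns. They then keep only the set $\Sigma_0$ of patterns that occur on the decision boundary, which leaves $|\Sigma_0|^2$ atoms. They read $|\Sigma_0|$ as the number of linear pieces of the boundary, and they find on two-dimensional data that training keeps it near the minimum the data allow.

Our goal is to determine how far this description can be pushed. We study the simplest nonlinear logical rule, a single AND gate, and give the network every advantage: any width, any depth and hand-picked weights. A lower bound in this setting cannot be blamed on optimization.

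We make four contributions.

1. We prove an inequality that bounds the faces of a decision boundary, in all dimensions, in terms of $|\Sigma_0|$ alone.
2. We determine the cost of an AND gate. For polytopes with $K$ facets, the worst case is $\Theta(K^{\lfloor n/2\rfloor})$ boundary states in fixed dimension $n$, and $\Theta(2^K)$ when the dimension is unrestricted. We also determine the cost of each individual simple polytope up to logarithmic factors.
3. We extend the lower bound to networks that are correct only up to a margin, and to decision trees with arbitrary linear tests.
4. We show that pruning the circuit to $\Sigma_0$ can change the classifier. No enlargement of the index set whose size depends only on $|\Sigma_0|$ repairs this.

## 2 Setting and Notation

A network $\mathcal N:\mathbb R^n\to\mathbb R$ is fully connected, with activation $R(u)=\max\{u,0\}$. It labels $x$ True when $\mathcal N(x)\ge0$. A hidden neuron is *on* when its pre-activation is positive, and the *state* $\sigma(x)$ records which neurons are on. We write $\Sigma$ for the set of all states and
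$$\Sigma_0=\{\sigma(x):\mathcal N(x)=0\}$$
for the boundary states. The inputs with a given state form a convex set, so this agrees with the definition of Snyder and Vishwanath.

We call $\mathcal N$ *regular* if its zero set has empty interior. Whatever the other weights, this holds for all but finitely many values of the output bias. Some such condition is needed. The network $-\sum_iR(-h_i(x))$ has one boundary state, but it outputs $0$ on its entire positive class $\{h_i\ge0\text{ for all }i\}$.

Partition $\mathbb R^n$ by the signs ($+$, $0$ or $-$) of all pre-activations and of the output. The parts are the relative interiors of the cells of a polyhedral complex (Grigsby and Lindsey, 2022; Masden, 2022). Indeed, each neuron is continuous and is affine on the cells made by earlier neurons, and slicing a complex by such a function gives a complex.

In a regular network, each $n$-dimensional cell is positive or negative. A *wall* is an $(n-1)$-dimensional cell lying between a positive cell and a negative cell. The *boundary complex* $\mathcal Z$ consists of the walls and all their nonempty faces. Its union is denoted by $Z$.

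Polytopes are convex, bounded and full-dimensional. A polytope is *simple* if every vertex lies on exactly $n$ facets, as happens for generic inequalities. We write $f(Q)$ for the number of nonempty proper faces of $Q$. The quantity we study is
$$s(Q)=\min\bigl\{|\Sigma_0|:\ \mathcal N\text{ is regular and }\{\mathcal N\ge0\}=Q\bigr\},$$
where the minimum ranges over all architectures. Except in Section 5, we take $n\ge2$.

A *cutting tree* is a finite binary tree with a nonconstant affine function $h_v$ at each internal node $v$. Imposing $\pm h\ge0$ along the path to a node gives its closed cell $C_v$. Imposing $\pm h>0$ gives its open cell $U_v$.

## 3 Lessons From a Small Example

### 3.1 Where Extra States Come From

Consider the rule "$x_1\ge0$ and $x_2\ge0$ and $x_3\ge0$", computed as $\min\{\min\{x_1,x_2\},x_3\}$. The neuron that compares $x_1$ with $x_2$ creates the crease between the first two facets. It also cuts the third facet in half, although that facet is flat. The two comparisons therefore take four states on a boundary with three pieces.

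> A neuron that bends the boundary along a ridge does not stop switching where the ridge ends.

This suggests that a network pays for vertices. In the plane the effect cannot be seen, because a polygon has as many vertices as edges. In dimension three, Euler's formula keeps the two counts within a constant factor.

### 3.2 A Polytope With Many Vertices

In dimension four the counts separate. Let $\Pi$ be the regular $k$-gon ($k\ge3$) inscribed in the unit circle with a vertex at $(1,0)$. Put $r=\lfloor n/2\rfloor$ and
$$Q_{n,k}=\Pi^r\quad(n\text{ even}),\qquad Q_{n,k}=\Pi^r\times[-1,1]\quad(n\text{ odd}).$$
This polytope has at most $rk+2$ facets and at least $k^r$ vertices.

Counting vertices is not yet a proof. One convex piece can contain a great many vertices, and a deep network might arrange for one neuron to serve many creases. The next section shows that neither possibility saves more than a constant factor on $Q_{n,k}$.

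## 4 A Theory of Boundary States as Face Counts

All proofs are in the Appendix.

### 4.1 One Inequality for All Architectures

Our first result assumes neither a convex decision region nor generic weights.

**Theorem 1.** *Let $\mathcal N$ be regular, with $s=|\Sigma_0|\ge1$. For every $t>0$,*
$$\sum_{F\in\mathcal Z}t^{\,n-1-\dim F}\le(2s)^{\log_2(2+t)}.\tag{1}$$
*In particular,*
$$|\mathcal Z|\le(2s)^{\log_23}\qquad\text{and}\qquad|\mathcal Z|\le4s\log_2^{\,n-1}(2s).\tag{2}$$
*If $\mathcal Z$ has a vertex, then $s\ge2^{n-2}$.*

In fixed dimension, a decision boundary therefore has only slightly more faces than states.

### 4.2 The Cost of an AND Gate

A second argument removes the logarithms for $Q_{n,k}$, and an explicit network matches the result.

**Theorem 2.** *For fixed $n$, the maximum of $s(Q)$ over polytopes in $\mathbb R^n$ with at most $K$ facets is $\Theta(K^{\lfloor n/2\rfloor})$. Explicitly, with $r=\lfloor n/2\rfloor$,*
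$$s(Q_{n,k})\ge\frac{k^r}{2\cdot4^r\,r!}.$$
*If the dimension is unrestricted and $K\ge3$, the maximum lies between $2^{K-3}$ and $2^{K-1}$.*

A circuit with one atom per pair of boundary states thus spends $\Omega(K^{2\lfloor n/2\rfloor})$ atoms on a rule that has $K$. The MNIST experiments of Snyder and Vishwanath pass through a linear layer of width four to six. In those dimensions the worst case is already of order $K^2$ to $K^3$ states.

The effect is not confined to a special family of polytopes.

**Theorem 3.** *Every simple polytope $Q\subset\mathbb R^n$, with $f=f(Q)$, satisfies*
$$\max\left\{\frac{f^{\log_32}}2,\ \frac{f}{4\log_2^{\,n-1}(2f)}\right\}\le s(Q)\le f.$$

### 4.3 Margins and Decision Trees

A trained network will not reproduce a polytope exactly. The lower bound survives an inverse polynomial margin, at a logarithmic cost.

**Corollary 1.** *Let $\delta=1/(rk^2)$. If $\mathcal N$ is regular and $(1-\delta)Q_{n,k}\subseteq\{\mathcal N\ge0\}\subseteq Q_{n,k}$, then $s=|\Sigma_0|$ satisfies $4s\log_2^{\,n-1}(2s)\ge k^r$.*

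The lower bound of Theorem 2 is proved through a statement about trees, which has a consequence independent of networks. A *binary space partition* for a subdivision of $\mathbb R^n$ is a cutting tree in which every open leaf cell meets at most one cell of the subdivision.

**Corollary 2.** *For fixed $n$, there is a subdivision of $\mathbb R^n$ into at most $K$ convex polyhedra for which every binary space partition has $\Omega(K^{\lceil n/2\rceil})$ leaves.*

## 5 When the Boundary States Are Not Enough

So far $\Sigma_0$ has been larger than the classifier requires. It can also be smaller than the circuit requires.

Consider a network with two hidden layers, weights $A^{(l)}$ and biases $b^{(l)}$. Write $A_\pm$ for the entrywise positive and negative parts of a matrix, and let binary vectors act as diagonal matrices. The *net operand* of Snyder and Vishwanath is
$$P^{(1)}(\mu^1,\tau^1,x)=b^{(1)}+\bigl(A^{(1)}_+\mu^1-A^{(1)}_-\tau^1\bigr)\bigl(b^{(0)}+A^{(0)}x\bigr),$$
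$$P(\mu,\tau,x)=b^{(2)}+A^{(2)}_+\mu^2P^{(1)}(\mu^1,\tau^1,x)-A^{(2)}_-\tau^2P^{(1)}(\tau^1,\mu^1,x).$$
For sets $M$ and $T$ of binary vectors, which need not be states, define
$$\Phi_{M,T}(x)=\bigvee_{\mu^2}\ \bigwedge_{\tau^2}\ \bigvee_{\mu^1:\,\mu\in M}\ \bigwedge_{\tau^1:\,\tau\in T}\bigl[P(\mu,\tau,x)\ge0\bigr].$$
Here $\mu^2$ and $\tau^2$ range over the second-layer parts of $M$ and $T$.

Their Theorem 5 shows that $\Phi_{\Sigma,\Sigma}$ computes the label. Their Theorem 2 asserts the same for $\Phi_{\Sigma_0,\Sigma_0}$. The second assertion is false, and in the worst case almost nothing can be pruned.

**Theorem 4.** *For every $w\ge2$ there is a regular network on $\mathbb R$, with two hidden layers and $w+3$ open activation intervals, such that:*

1. *$\{\mathcal N\ge0\}=[0,w+1]$ and $|\Sigma_0|=2$;*
2. *if $T\supseteq\Sigma_0$ and $\Phi_{M,T}$ computes the label, then $|M|\ge w+1$.*

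*The equality $|\Sigma_0|=2$ and statement 2 persist under all sufficiently small changes of the weights.*

With one hidden layer, the operand is a function of $\mu$ minus a function of $\tau$. With two, it contains products of $\mu^2$ and $\tau^1$, and our example exploits those products.

## 6 Related Work

The closest work is that of Snyder and Vishwanath (2020), who introduced the circuit and its index set. Piwek, Klukowski and Hu (2023) count the boundary pieces of a given network, and Hanin and Rolnick (2019) bound the expected number of activation regions. We instead fix the classifier and minimize over all networks.

Bounds on faces in terms of regions are known for hyperplane arrangements (Fukuda et al., 1991). Fan et al. (2023) and Gaines and Bi (2026) study the average number of facets of an activation region. For generic networks, Masden (2022) shows that faces correspond to subcubes of activation patterns. That correspondence makes an inequality like (1) natural, and our recursion resembles the one behind the edge-isoperimetric inequality for the cube (Hart, 1976). A network built to represent a prescribed polytope may be far from generic, so we argue geometrically.

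For decision trees, Yao and Rivest (1980) use face counts to bound depth. Lower bounds for finding a maximum (Rabin, 1972; Grigoriev, Karpinski and Yao, 1998) are the precedent for our bound $2^{n-2}$. Those bounds grow with the dimension and do not give the dependence on $K$ in fixed dimension.

For binary space partitions, the classical lower bound is quadratic, in $\mathbb R^3$ (Chazelle, 1984; Paterson and Yao, 1990). Hershberger and Suri (2003) treat three-dimensional subdivisions, and Tóth (2005) surveys the area. We know of no published bound for disjoint convex cells whose exponent grows linearly with the dimension, as in Corollary 2. Our cells have many facets, so the corollary does not address objects of bounded complexity.

Our upper bound computes a running minimum in a narrow network, as in Hanin and Sellke (2017). Kaplan, Ramos and Sharir (2011) bound the overlay of successive minimization diagrams when the order is random. We rescale the terms instead, in a way that imitates a pulling triangulation of the polar polytope (De Loera, Rambau and Santos, 2010).

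## 7 Conclusions

The number of boundary states tracks the whole face structure of a decision boundary. For convex regions in dimensions two and three this is comparable to the number of linear pieces, which is consistent with the planar experiments. From dimension four on, the two can differ polynomially, and no architecture or regularizer removes the difference. A method that recovers short rules in higher dimension will have to merge states.

Our worst-case bounds are tight up to constants. We do not know whether the logarithmic factors in Theorem 3 and Corollary 1 are necessary.

## 8 Appendix

We say that a function *changes sign* on a set if it takes both a positive and a negative value there.

### 8.1 From a Network to a Tree

Order the hidden neurons layer by layer, and start from the cell $\mathbb R^n$. On each current closed cell, the next pre-activation is affine. If it changes sign on the cell, cut the cell by it. We call the resulting cutting tree the *neuron tree*.

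Its closed leaf cells are $n$-dimensional and have disjoint interiors. On each of them, $\mathcal N$ is affine, and every hidden pre-activation is affine and does not change sign.

**Lemma 1.** *Let $\mathcal N$ be regular and $s=|\Sigma_0|$.*

*(a) There are at most $s$ walls.*

*(b) A closed leaf cell that meets the relative interior of a wall contains that wall, and it contains no other wall.*

*(c) At most $2s$ closed leaf cells contain a wall.*

*(d) Every face in $\mathcal Z$ that is not a wall lies in at least two walls. The set $Z$ is the boundary of the union of the positive cells.*

*Proof.* (a) Freezing the neurons according to a state $\sigma$ turns all pre-activations and the output into affine functions. By induction on layers, the inputs with state $\sigma$ are exactly those at which these affine pre-activations satisfy the inequalities prescribed by $\sigma$. They form a convex set on which the affine formulas are valid.

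Suppose the relative interiors of walls $G$ and $G'$ both have state $\sigma$. Then $\mathcal N$ vanishes on their convex hull, so by regularity $G$ and $G'$ span the same hyperplane. A pre-activation is positive on $\operatorname{relint}G$ exactly when it is positive on $\operatorname{relint}G'$. It is zero on either one exactly when its affine formula vanishes on the common hyperplane. All signs therefore agree, and $G=G'$.

(b) A closed leaf cell $C$ is defined by weak sign conditions on pre-activations. These signs are constant on the relative interior of a wall, which gives the first claim.

If $C$ contains a wall, then by regularity the convex set $D=C\cap\{\mathcal N=0\}$ has dimension $n-1$. Each pre-activation is affine on $D$ and does not change sign there, so its sign is constant on $\operatorname{relint}D$. Every wall in $C$ has its relative interior inside $\operatorname{relint}D$. Hence there is only one such wall.

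(c) Fix a wall $G$ and a point $p\in\operatorname{relint}G$. A leaf cell containing $G$ contains all points near $p$ on at least one side of $G$. Leaf cells have disjoint interiors, so at most two of them contain $G$. Now apply (a).

(d) A proper face of a wall lies in an $(n-2)$-dimensional face of that wall. Going once around this face, the sign of the $n$-dimensional cells changes an even number of times. So the face lies in a second wall.

Every wall lies on the boundary of the union of the positive cells. Conversely, any ball around a point of that boundary meets the interiors of a positive cell and a negative cell. The ball remains connected after the cells of dimension at most $n-2$ are removed, so it meets a wall. Since $Z$ is closed, the point lies in $Z$. ∎

### 8.2 The Face Inequality

*Proof of Theorem 1.* Say that a node $v$ of the neuron tree *holds* $F\in\mathcal Z$ if some open ball $O$ meets $\operatorname{relint}F$ and satisfies $O\cap Z\subseteq C_v$. The root holds every face. A node that holds $F$ also holds every face containing $F$.

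Put $\gamma=\log_2(2+t)$ and
$$\varphi(v)=\sum_{F\text{ held by }v}t^{\,n-1-\dim F}.$$
Let $L(v)$ be the number of leaves at or below $v$ whose cell contains a wall. We prove by induction from the leaves that
$$\varphi(v)\le L(v)^\gamma.$$
At the root, this and Lemma 1(c) give (1).

By Lemma 1(b) and (d), a leaf holds either nothing or a single wall, which it contains. The claim therefore holds at leaves.

Now let $v$ have cut $h$ and children $v_+$ and $v_-$. Call $F$ *lost* if $v$ holds it and neither child does. Take a lost face $F$, a ball $O$ showing that $v$ holds it, and a point $p\in O\cap\operatorname{relint}F$.

If $h$ were nonzero at some point of $O\cap\operatorname{relint}F$, a smaller ball around that point would show that a child holds $F$. So $h$ vanishes on $O\cap\operatorname{relint}F$, and hence on $F$.

Shrink $O$ around $p$ until it meets only those members of $\mathcal Z$ that contain $p$. Each of these has $F$ as a face. Since $v_-$ does not hold $F$, the function $h$ is positive somewhere on one of them, say $G$.

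Consider the tangent cone of $G$ at $p$, modulo the directions of $F$. It is pointed, and its extreme rays correspond to the faces of $G$ of dimension $\dim F+1$ that contain $F$. So $h$ is positive on the relative interior of one such face $F^+$. A small ball around a point of $O\cap\operatorname{relint}F^+$ shows that $v_+$ holds $F^+$.

The map $F\mapsto F^+$ is injective, because $F=F^+\cap\{h=0\}$. The weight of $F$ is $t$ times the weight of $F^+$. The lost faces therefore have total weight at most $t\varphi(v_+)$, and by symmetry at most $t\varphi(v_-)$. Thus
$$\varphi(v)\le\varphi(v_+)+\varphi(v_-)+t\min\{\varphi(v_+),\varphi(v_-)\}.$$
Let $a\ge b$ be the values of $L$ at the two children. By induction, $\varphi(v)\le a^\gamma+(1+t)b^\gamma$. Since $u\mapsto u^\gamma$ is convex,
$$(a+b)^\gamma-a^\gamma\ge(2b)^\gamma-b^\gamma=(1+t)b^\gamma.$$
This completes the induction.

For the consequences, put $\ell=\log_2(2s)\ge1$, so that the right side of (1) equals $(2+t)^\ell$. Taking $t=1$ gives the first bound in (2). Taking $t=1/\ell$ gives
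$$|\mathcal Z|\,\ell^{-(n-1)}\le2s\Bigl(1+\frac1{2\ell}\Bigr)^{\ell}\le2\sqrt e\,s\le4s.$$
If $\mathcal Z$ has a vertex, then $t^{n-1}\le(2+t)^\ell$ for all $t$. Letting $t\to\infty$ gives $\ell\ge n-1$. ∎

### 8.3 Products of Polygons

Let $Q=Q_{n,k}$, and let $V$ be the vertex set of $\Pi$. Write $x_1,\dots,x_r\in\mathbb R^2$ for the polygon coordinates of $x$. For nonempty $J\subseteq[r]$ and $a\in V^J$, define the face
$$F(J,a)=\{x\in Q:\ x_j=a_j\text{ for all }j\in J\}.$$
For $J=\varnothing$ there is a single index $a$, and we set $F(\varnothing,a)=\partial Q$.

**Lemma 2.** *Let $U$ be an open convex set. Consider a cutting tree, and intersect all its open cells with $U$. Suppose that every cut changes sign on $Q$ and that every open leaf cell meets at most one facet of $Q$. If $L$ open leaf cells meet $\partial Q$, then $U$ meets at most $4^rr!\,L$ of the faces $F([r],a)$.*

*Proof.* For $F=F(J,a)$, the nodes $v$ with $U_v\cap F\ne\varnothing$ form a rooted subtree, possibly empty. Say that $v$ *splits* $F$ if it has two children in this subtree. Say that $v$ *ends* $F$ if it lies in the subtree and has no child there.

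Let $S_J$ and $E_J$ count the pairs $(v,a)$ for which $v$ splits, respectively ends, $F(J,a)$. A binary tree has no more branching nodes than terminal nodes, so $S_J\le E_J$. Every face $F([r],a)$ that meets $U$ is ended by some node. It therefore suffices to prove
$$E_J\le4^mm!\,L,\qquad m=|J|.\tag{3}$$

No cut vanishes on a facet, since it would then not change sign on $Q$. So only leaves end $\partial Q$, and $E_\varnothing=L$.

Now let $J\neq\varnothing$, and suppose $v$ ends $F(J,a)$. This face lies in two facets, so $v$ is not a leaf. The cut $h_v$ vanishes on $U_v\cap F(J,a)$, and hence on the whole face. Therefore
$$h_v(x)=\sum_{j\in J}\lambda_j(x_j),\qquad\lambda_j(y)=\langle c_j,y-a_j\rangle,$$
where the gradient blocks $c_j\in\mathbb R^2$ depend only on $v$.

Fix $p\in U_v\cap F(J,a)$. Sliding the coordinate $p_j$ a short distance along either edge of $\Pi$ at $a_j$ keeps the point in $U_v\cap\partial Q$. We distinguish two cases.

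*Case 1: some $\lambda_j$ changes sign on $\Pi$.* Then $\lambda_j$ has opposite signs on the two edges at $a_j$. Sliding $p_j$ along each of them shows that $v$ splits $F(J\setminus\{j\},a|_{J\setminus\{j\}})$.

Given $v$, $j$ and the other entries of $a$, the equation $h_v=0$ confines $a_j$ to a line, because $c_j\ne0$. This leaves at most two choices for $a_j$.

*Case 2: no $\lambda_j$ changes sign on $\Pi$.* Since $h_v$ changes sign on $Q$, there are $j\ne l$ in $J$ with $c_j,c_l\ne0$ such that $\lambda_j\ge0$ and $\lambda_l\le0$ on $\Pi$. Sliding $p_j$ along a suitable edge makes $h_v$ positive. Sliding $p_l$ along a suitable edge makes it negative. So $v$ splits $F(J\setminus\{j,l\},a|_{J\setminus\{j,l\}})$.

The vertex $a_j$ minimizes $\langle c_j,\cdot\rangle$ on $\Pi$, and $a_l$ maximizes $\langle c_l,\cdot\rangle$. Given $v$, $j$ and $l$, this leaves at most four choices for $(a_j,a_l)$.

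The two cases give
$$E_J\le2\sum_{j\in J}S_{J\setminus\{j\}}+4\sum_{\substack{j,l\in J\\ j\ne l}}S_{J\setminus\{j,l\}}.$$
By induction on $m$, the first term is at most $\frac12\,4^mm!\,L$ and the second is at most $\frac14\,4^mm!\,L$. This proves (3). ∎

### 8.4 A Matching Network

A *flag* of a polytope is a chain of faces $F_0\subset\dots\subset F_{n-1}$ with $\dim F_j=j$.

**Lemma 3.** *If $Q\subset\mathbb R^n$ has $K$ facets, then*
$$s(Q)\le\min\{2^{K-1},\ 2^n\cdot\#\{\text{flags of }Q\}\}.$$
*If $Q$ is simple, then also $s(Q)\le f(Q)$.*

*Proof.* Write $Q=\{h_1\ge0,\dots,h_K\ge0\}$. Choose a point $b_F$ in the relative interior of each nonempty proper face $F$. Let $\Gamma\ge1$ be the ratio of the largest to the smallest positive number among the values $h_i(b_F)$. Put
$$g_i=\Gamma^ih_i,\qquad m_i=\min\{g_1,\dots,g_i\}.$$

*The network.* Choose $B$ with $Q\subset(-B,\infty)^n$. The first layer computes $u=R(x+B\mathbf 1)$. Set $x'=u-B\mathbf 1$. Then either $x'=x$, or both points lie outside $Q$.

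For $2\le i\le K$, layer $i$ copies $u$ and has two further neurons,
$$c_i=1+g_1(x')-m_{i-1}(x')\ge1,\qquad e_i=R\bigl(m_{i-1}(x')-g_i(x')\bigr).$$
The value $m_i(x')=1+g_1(x')-c_i-e_i$ is an affine function of layer $i$, so the next layer can be formed. The output is $m_K(x')$. It is positive inside $Q$, zero on $\partial Q$ and negative outside.

On $Q$, all neurons other than $e_2,\dots,e_K$ are on. The state of $x\in\partial Q$ is therefore determined by
$$I(x)=\{i\ge2:\ g_i(x)<m_{i-1}(x)\}.$$
This gives the bound $2^{K-1}$.

*Counting by flags.* By barycentric subdivision, $x$ is a convex combination of $b_{F_0},\dots,b_{F_{n-1}}$ for some flag. The faces of this flag on which $h_i$ vanishes form an initial segment. Let $\ell(i)\in\{0,\dots,n\}$ be its length.

Suppose $i'<i$ and $\ell(i')\ge\ell(i)$. Then $h_{i'}(b_{F_j})\le\Gamma h_i(b_{F_j})$ for every $j$. It follows that $g_{i'}(x)\le g_i(x)$, so $i\notin I(x)$.

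Hence every $i\in I(x)$ satisfies $\ell(i)>\ell(1)\ge0$ and is the least index with its value of $\ell$. So $I(x)$ is a subset of a set of at most $n$ indices determined by the flag. This gives the second bound.

*Simple polytopes.* Every facet in $I(x)$ contains the vertex $F_0$, because $\ell(i)\ge1$. In a simple polytope, distinct nonempty sets of facets that each have a common vertex intersect in distinct faces. Assign to $I(x)$ its intersection if $I(x)\neq\varnothing$, and facet $1$ otherwise. Since $1\notin I(x)$, this maps the boundary states injectively to faces. ∎

### 8.5 The Cost of an AND Gate and Its Corollaries

*Proof of Theorem 2.* Let $\mathcal N$ be regular with $\{\mathcal N\ge0\}=Q=Q_{n,k}$, and put $s=|\Sigma_0|$. Then $Q$ is the union of the positive cells, so $Z=\partial Q$ by Lemma 1(d).

In the neuron tree, replace each node whose cut does not change sign on $Q$ by its subtree on the side containing $Q$. Every remaining cut changes sign on $Q$. The discarded inequalities hold on all of $Q$. So for each remaining leaf, the part of its new open cell inside $Q$ lies in its original closed cell.

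If the new open cell meets a facet of $Q$, it meets it in an $(n-1)$-dimensional set. It then meets the relative interior of a wall contained in that facet. By Lemma 1(b), this happens for at most one facet. By Lemma 1(c), at most $2s$ leaves meet $\partial Q$. Lemma 2 with $U=\mathbb R^n$ now gives
$$k^r\le4^rr!\cdot2s.$$
Taking $k=\lfloor(K-2)/r\rfloor$ proves the lower bound $\Omega(K^r)$.

For the upper bound we use the following theorem of Billera and Ehrenborg (2000): among $n$-polytopes with $K$ vertices, the cyclic polytope has the coefficientwise largest cd-index, and hence the most flags. The cyclic polytope is simplicial with $O(K^{\lfloor n/2\rfloor})$ facets, so it has $O(K^{\lfloor n/2\rfloor})$ flags. Polarity preserves the number of flags, and Lemma 3 gives the upper bound.

In unrestricted dimension, Lemma 3 gives $2^{K-1}$. For the simplex in $\mathbb R^{K-1}$, the walls are bounded and so have vertices. Theorem 1 then gives $2^{K-3}$. ∎

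*Proof of Theorem 3.* The upper bound is Lemma 3. For the lower bounds, take a network attaining $s(Q)$, so that $Z=\partial Q$.

Each member of $\mathcal Z$ is a convex subset of $\partial Q$. Its relative interior therefore lies in the relative interior of a single face of $Q$. These relative interiors cover $\partial Q$, so $|\mathcal Z|\ge f$. Now apply (2), using $s(Q)\le f$ inside the logarithm. ∎

*Proof of Corollary 1.* Let $W$ be the union of the positive cells. By regularity, $(1-\delta)Q_{n,k}\subseteq W\subseteq Q_{n,k}$.

For $a\in V^r$, maximize $\sum_j\langle a_j,x_j\rangle$ over $W$. The maximum is attained at a vertex $p_a$ of a positive cell, and it is at least $(1-\delta)r=r-1/k^2$. The point $p_a$ lies on $\partial W=Z$, so it is a vertex of $\mathcal Z$.

Suppose $p_a=p_{a'}$ with $a\ne a'$. Each polygon coordinate of this point has norm at most $1$. Adding the two objectives gives
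$$2r-\frac2{k^2}\le\sum_j\|a_j+a'_j\|\le2(r-1)+2\cos\frac\pi k\le2r-\frac4{k^2},$$
which is impossible. So $|\mathcal Z|\ge k^r$, and (2) applies. ∎

*Proof of Corollary 2.* Use $Q=Q_{n+1,k}\subset\mathbb R^{n+1}$, for which $r=\lceil n/2\rceil$. Let $H\cong\mathbb R^n$ be the hyperplane where the first coordinate equals $1$, and let $U$ be the halfspace where it is positive. The cones from the origin over the facets of $Q$ subdivide $H$ into at most $rk+2$ convex polyhedra.

Given a binary space partition of this subdivision with $L$ leaves, extend each cut to a linear function on $\mathbb R^{n+1}$. Each extension changes sign on $Q$, because the origin is an interior point. Within $U$, the new open leaf cells are the cones over the old ones, so each meets at most one facet of $Q$.

At least $k/4$ vertices of $\Pi$ have positive first coordinate. So $U$ meets at least $k^r/4$ of the faces $F([r],a)$, and Lemma 2 gives $L\ge k^r/(4^{r+1}r!)$. Take $k=\lfloor(K-2)/r\rfloor$. ∎

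### 8.6 The Counterexample to Pruning

*Proof of Theorem 4.* Throughout, $j$ ranges over $1,\dots,w$. Put
$$\Lambda=2w+3,\qquad\beta_j=\Lambda^{w+1-j},\qquad\rho(x)=w+1-x+\sum_j\beta_j(j-x),$$
$$b=1+\sum_j\beta_j,\qquad c=\rho(1),\qquad\alpha_j=c\Lambda^j.$$
Then $\rho(x)=c+b(1-x)$. Also $c\ge\beta_2=\Lambda^{w-1}$, so $\alpha_j\ge\beta_j$.

The first hidden layer consists of
$$p_j=R(j-x),\qquad q=R(w+2-x),\qquad q'=R(x+1).$$
The second hidden layer and the output are
$$y_j=R\bigl(\beta_j(w+2-j)-\beta_jq-(\alpha_j-\beta_j)p_j\bigr),\qquad z=R\bigl(bq'+(b+c)p_1\bigr),$$
$$\mathcal N=\rho(-1)+\sum_jy_j-z.$$

*The classifier.* The neuron $z$ is always on, and $y_j$ is on exactly when $x>j$. So neurons switch only at $-1,1,2,\dots,w,w+2$, which gives $w+3$ open intervals. Substitution gives
$$\mathcal N(x)=\begin{cases}cx,&-1\le x\le1,\\ w+1-x+\sum_j\beta_jR(j-x),&1\le x\le w+2.\end{cases}$$
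The slope is $b+c$ to the left of $-1$ and $-b$ to the right of $w+2$. Hence $\{\mathcal N\ge0\}=[0,w+1]$ and $\Sigma_0=\{\sigma(0),\sigma(w+1)\}$.

*The operand.* Each $y_j$ has nonpositive incoming weights and a positive outgoing weight. The neuron $z$ has nonnegative incoming weights and a negative outgoing weight. So $P$ depends on $\mu$ only through the bits $m_j$ that $\mu^2$ assigns to the neurons $y_j$.

In both boundary states, $q$, $q'$ and $z$ are on. All $p_j$ are on in $\sigma(0)$, and all are off in $\sigma(w+1)$. Therefore
$$P(\mu,\sigma(0),x)=cx+\sum_jm_j\alpha_j(x-j),\tag{4}$$
$$P(\mu,\sigma(w+1),x)=w+1-x+\sum_j(1-m_j)\beta_j(j-x).\tag{5}$$

*The lower bound.* Fix $i\in\{0,\dots,w\}$ and take $x=i+\frac12$, which has label True. Suppose $T\supseteq\Sigma_0$ and $\Phi_{M,T}(x)$ is True. Then some $\mu^2$ occurring in $M$ makes both (4) and (5) nonnegative. Our choice of $\Lambda$ gives, for every integer $e\ge1$,
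$$(w+1)(1+\Lambda+\dots+\Lambda^{e-1})-\tfrac12\Lambda^e=-\tfrac12.\tag{6}$$

Suppose the largest $j$ with $m_j=1$ exceeds $i$. Then $x-j\le-\frac12$, and (6) with $e=j$ shows that (4) is at most $-c/2$.

Suppose instead that the smallest $j$ with $m_j=0$ is at most $i$. Then $j-x\le-\frac12$, and (6) with $e=w+1-j$ shows that (5) is at most $-\frac12$.

Both are impossible, so $m_j=1$ exactly when $j\le i$. The $w+1$ values of $i$ require $w+1$ different members of $M$.

*Stability.* No hidden pre-activation vanishes at $0$ or at $w+1$, and $\mathcal N$ has nonzero slope at both points. Outside small neighborhoods of them, $|\mathcal N(x)|$ is at least a positive constant times $1+|x|$. A sufficiently small change of the weights therefore leaves exactly two zeros, with the same two states, and keeps every point $i+\frac12$ positive. The lower bound used only the strict negativity of finitely many values of $P$, and $P$ is continuous in the weights. ∎

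For a check by hand, take $w=2$. Then $\beta=(49,7)$, $c=9$ and $\alpha=(63,441)$. At $x=\frac32$ the network outputs $5$, while
$$P\bigl(\sigma(0),\sigma(3),\tfrac32\bigr)=-19.5,\qquad P\bigl(\sigma(3),\sigma(0),\tfrac32\bigr)=-175.5.$$
The network answers True, and the circuit indexed by its boundary states answers False.
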